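# Least Degree and Largest Error Tolerance of Frequency-wise Formulas for Stabilizing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mori's parameterization produces a closed-loop matrix, from which the controller is read off by a rational formula. We ask which formulas still give a stabilizing controller when that matrix carries a small stable error. We consider formulas that act frequency by frequency, are rational in the plant, and are meromorphic in the frequency and the inexact matrix. One formula must serve all real rational discrete-time loops that have a strictly causal $n\times m$ plant and stability margin at least $1/\gamma$, where $\gamma>1$. We prove that the least algebraic degree of such a formula is exactly $mn+1$. We also prove that the largest error tolerance of such a formula, algebraic or not, is exactly $(\gamma-\sqrt{\gamma^2-1})/2$.

## 1 Introduction

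The factorization approach [2] treats feedback systems through a ring of stable causal transfer functions. Building on Sule [3] and Mori and Abe [4], Mori [1] parameterized the stabilizing controllers over a commutative ring without using coprime factorizations over that ring (see also Quadrat [5]). His unknown is the closed-loop matrix

$$H(P,C)=\begin{bmatrix}(E+PC)^{-1}&-P(E+CP)^{-1}\\ C(E+PC)^{-1}&(E+CP)^{-1}\end{bmatrix},$$

where $P$ is the plant, $C$ the controller and $E$ the identity. The controller is then recovered by any of three rational formulas, for instance $C=H_{22}^{-1}H_{21}$ [1, Lemma 4.1]. The input–output parameterization [6] ends with the same step.

This last step is fragile. Zheng, Furieri, Kamgarpour and Li [7] showed that the usual formula survives small numerical residuals for stable plants, but can destabilize unstable ones. Remedies based on a coprime factorization of the plant are given in [7, 8]. These results concern particular formulas. Infinitely many formulas agree on exact closed-loop matrices, so we ask about all of them:

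*How simple can a formula be if it is to survive an error in $H$, and how large an error can a formula survive?*

We answer both parts for real rational strictly causal discrete-time plants with $m$ inputs and $n$ outputs, in loops with stability margin at least $1/\gamma$, where $\gamma>1$. A formula computes $\hat C(z)$ from $z$, the inexact value $\hat H(z)$ and the exact value $P(z)$. It is meromorphic in the first two arguments and rational in the third.

* The least algebraic degree of a formula with positive tolerance is $mn+1$ (Theorem 4.1).
* A formula tolerating all errors of norm less than $\varepsilon$ exists if and only if $\varepsilon\le(\gamma-\sqrt{\gamma^2-1})/2$ (Corollary 4.1).

We know of no earlier determination of either quantity. The lower bounds do not apply to procedures that use the data at all frequencies at once, such as the computation of a coprime factorization.

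The method is as follows. After denominators are cleared, the return difference produced by a formula is a section of a line bundle, and its zeros give unstable closed-loop poles. For low degree, a cup product forces a zero, in the spirit of the bound of Berstein and Edmonds [14] for branched coverings. For large tolerance, the formula continues analytically to a larger domain whose topology forces a zero. The optimal degree is attained by combining Mori's parameterization with one eigenvalue problem. The optimal tolerance is attained by the classical Riesz projection.

Definitions and known tools are collected in §2. In §3 we pass from zeros of the section to failures of the formula. The main results are proved in §4, and §5 gives examples.

## 2 Preliminaries

### 2.1 Notations

**Rings.** As in [1], $\mathcal A$ is a commutative ring, $\mathcal F$ is its total ring of fractions, and $\mathcal Z$ is a prime ideal containing all zerodivisors. A fraction $a/d$ with $d\notin\mathcal Z$ is *causal*, and it is *strictly causal* if also $a\in\mathcal Z$. A square matrix is *nonsingular* if its determinant is a nonzerodivisor.

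Complex matrices carry the spectral norm. If $\mathcal A$ is a unital real Banach algebra, we put $\|X\|=\sup_\varphi\|\varphi(X)\|$, where $\varphi$ runs over the characters $\mathcal A\to\mathbb C$. Except in Lemma 2.1 and Theorem 4.2, $\mathcal A$ is the algebra of functions holomorphic on the unit disc $\mathbb D$ and continuous on $\overline{\mathbb D}$, with real Taylor coefficients. The variable $z$ is the unit delay, and $\mathcal Z=z\mathcal A$.

**Idempotents.** Fix $m,n\ge1$ and put $N=m+n$. Matrices of size $N$ are partitioned with diagonal blocks of sizes $n$ and $m$. Let $\mathcal E$ be the set of complex idempotents of size $N$ and rank $m$. For $\gamma\ge1$ and $\varepsilon>0$ put

$$\mathcal E_\gamma=\{e\in\mathcal E:\|e\|\le\gamma\},\qquad \mathcal U(\gamma,\varepsilon)=\{e+D: e\in\mathcal E_\gamma,\ \|D\|<\varepsilon\},$$

$$\sigma=\gamma+\sqrt{\gamma^2-1},\qquad \rho(\gamma)=\frac1{2\sigma}=\frac{\gamma-\sqrt{\gamma^2-1}}2 .$$

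Every $e\in\mathcal E$ is unitarily similar to a matrix $\begin{bmatrix}O&O\\X&E_m\end{bmatrix}$. The singular value decomposition of $X$ gives

$$\|e\|^2=1+\|X\|^2,\qquad \|2e-E\|=\|e\|+\|X\|. \tag{1}$$

Thus $\mathcal E_1$ consists of the orthogonal projections. Shrinking $X$ shows that $\mathcal U(\gamma,\varepsilon)$ is connected. We write $e_*=\operatorname{diag}(O,E_m)$.

**Grassmannian.** Let $\mathrm{Gr}$ be the variety of $m$-planes in $\mathbb C^N$. It has dimension $mn$, and $e\mapsto\operatorname{im}e$ is a homeomorphism $\mathcal E_1\to\mathrm{Gr}$. The Plücker bundle $\mathcal O(1)$ has fibre $\Lambda^mG^*$ at $G$ and generates the Picard group. Its Chern class $h$ satisfies $\int_{\mathrm{Gr}}h^{mn}>0$. Cohomology has rational coefficients. We identify a complex $n\times m$ matrix $P$ with the column space of $\begin{bmatrix}P\\E\end{bmatrix}$.

### 2.2 Feedback Stabilization Problem

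The controller $C$ *stabilizes* $P$ if $\det(E+CP)$ is invertible in $\mathcal F$ and $H(P,C)$ is over $\mathcal A$. Put $\Theta=\operatorname{diag}(-E_n,E_m)$ and $\mu(H)=\Theta(H-\operatorname{diag}(E_n,O))$. The map $\mu$ is an affine isometry, and

$$\Pi(P,C):=\mu(H(P,C))=\begin{bmatrix}P\\E\end{bmatrix}(E+CP)^{-1}\begin{bmatrix}C&E\end{bmatrix}. \tag{2}$$

This idempotent is the parallel projection of the loop. The number $1/\|\Pi(P,C)\|$ is the gap-metric *stability margin* [9].

**Lemma 2.1.** *Let $\Pi$ be an idempotent of size $N$ over $\mathcal A$ whose minors of size $m+1$ vanish, and let $\Pi_{22}$ be nonsingular. Then $\Pi=\Pi(P,C)$ with $P=\Pi_{12}\Pi_{22}^{-1}$ and $C=\Pi_{22}^{-1}\Pi_{21}$.*

**Proof.** The Schur complement of $\Pi_{22}$ vanishes, so $\Pi=\begin{bmatrix}P\\E\end{bmatrix}\Pi_{22}\begin{bmatrix}C&E\end{bmatrix}$. Idempotency gives $\Pi_{22}(E+CP)=E$. ∎

**Definition 2.1.** A *formula* on $\mathcal U=\mathcal U(\gamma,\varepsilon)$ is an $m\times n$ matrix $\kappa(z,M,P)$ whose entries are rational functions of the entries of $P$, with coefficients meromorphic in $(z,M)\in\mathbb D\times\mathcal U$. It is thus meromorphic on $\mathbb D\times\mathcal U\times\mathrm{Gr}$. It is *algebraic of degree $d$* if its entries generate an extension of degree $d$ of the rational function field $\mathbb C(z,M,P)$.

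The variable $M$ stands for $\mu(\hat H(z))$. The three formulas of [1] have degree one.

**Definition 2.2.** A *datum* is a triple $(P,C,\Delta)$ of real rational matrices in which $P$ is strictly causal, $C$ stabilizes $P$, and $\Delta$ is a matrix of size $N$ over $\mathcal A$. With $\hat H=H(P,C)+\Delta$, its *curve* is

$$x(z)=\bigl(z,\ \mu(\hat H(z)),\ \operatorname{im}\Pi(P,C)(z)\bigr),\qquad z\in\mathbb D .$$

A formula $\kappa$ is *defined* at the datum if the curve stays in its domain and passes through a point where $\kappa$ is holomorphic. Its *output* is then the meromorphic matrix $\hat C=\kappa\circ x$. It *fails* at the datum if it is defined there and either $\det(E+\hat CP)\equiv0$ or $H(P,\hat C)$ has a pole in $\mathbb D$.

A formula on $\mathcal U(\gamma,\varepsilon)$ is *$(\gamma,\varepsilon)$-robust* if it fails at no datum with $\|\Pi(P,C)\|\le\gamma$ and $\|\Delta\|<\varepsilon$.

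This requirement is weak, which makes the lower bounds stronger. The formulas we construct do more. They are defined at every such datum, give causal stabilizing controllers over $\mathcal A$, and return $C$ when $\Delta=O$. Their outputs need not be rational in $z$.

### 2.3 Previous Results

Let $H_0$ be the closed-loop matrix of a causal plant $P$ with one stabilizing controller. Mori [1, §4] showed that the stable closed-loop matrices of $P$ are the nonsingular values of

$$\Omega(Q)=(H_0-\operatorname{diag}(E_n,O))\,Q\,(H_0-\operatorname{diag}(O,E_m))+H_0,$$

with $Q$ over $\mathcal A$. In terms of $\Pi_0=\mu(H_0)$, this reads

$$\mu(\Omega(-M\Theta))=\Pi_0+\Pi_0M(E-\Pi_0). \tag{3}$$

We need the following facts from several complex variables.

**Theorem 2.1** ([15, §5.4], [16]). *A connected open set $V\subsetneq\mathbb C^k$ is an open subset of its envelope of holomorphy $\tilde V$. This is a connected complex manifold with a local biholomorphism $\tilde V\to\mathbb C^k$ extending the inclusion of $V$, and it has the following properties.*

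*(i) Every meromorphic function on $V$ extends meromorphically to $\tilde V$.*

*(ii) The function $-\log\delta$ is plurisubharmonic, where $\delta(v)$ is the largest radius of a Euclidean ball about the image of $v$ onto which a neighbourhood of $v$ maps biholomorphically.*

The next lemma combines classical tools: the Riesz projection [10], the polar decomposition of an involution [11] and the inertia theorem [12]. The constant $\sigma$ is familiar from eigenvalue perturbation theory [13].

**Lemma 2.2.** *Let $e\in\mathcal E_\gamma$ and $\|M-e\|<\rho(\gamma)$.*

*(i) No eigenvalue of $M$ has real part $1/2$. The spectral projection $r(M)$ for the half-plane $\operatorname{Re}\lambda>1/2$ has rank $m$.*

*(ii) The spaces $\ker r(M)\cap\operatorname{im}e$, $\ \operatorname{im}r(M)\cap\ker e$ and $\operatorname{im}r(M)\cap(\operatorname{im}e)^\perp$ are zero.*

*(iii) The projection $e'$ onto $\operatorname{im}e$ along $\ker r(M)$ satisfies $\|e'-e\|\le8\gamma^2\|M-e\|$.*

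**Proof.** Let $J=2e-E$ have polar decomposition $US$. Since $J=J^{-1}=U^*(US^{-1}U^*)$, uniqueness gives $U=U^*$ and $USU=S^{-1}$. By (1), $\sigma^{-1}E\le S\le\sigma E$.

The matrix $U(2M-E)=S+2U(M-e)$ therefore has positive definite Hermitian part. Hence $q(x)=x^*Ux$ strictly increases along nonzero solutions of $\dot x=(2M-E)x$. This excludes imaginary eigenvalues of $2M-E$. Letting time tend to $-\infty$ and to $+\infty$ shows that $q$ is positive definite on $\operatorname{im}r(M)$ and negative definite on $\ker r(M)$.

The same holds for $r(e)=e$, so the ranks agree. Because $UJ$ is Hermitian, $\operatorname{im}e$ and $\ker e$ are $q$-orthogonal. Thus $(\operatorname{im}e)^\perp=U\ker e$, and $q$ is negative definite there too. This proves (i) and (ii).

For (iii), put $T=S^{1/2}$. Then $T^*UT=U=TJT^{-1}$. So $T\ker r(M)$ is the graph of a contraction from the $(-1)$-eigenspace of $U$ to its $(+1)$-eigenspace. It follows that $\|T(e'-e)T^{-1}\|\le1$, and hence $\|e'-e\|\le\sigma$. The Schwarz lemma on the complex line $e+\lambda(M-e)$ improves this to $\sigma\|M-e\|/\rho(\gamma)=2\sigma^2\|M-e\|$. Finally, $\sigma\le2\gamma$. ∎

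## 3 Relationship between Formulas and Line Bundles

Let $\kappa$ be a formula on $\mathcal U$. The minors of size $m$ of $\begin{bmatrix}\kappa&E_m\end{bmatrix}$ are meromorphic on $\mathbb D\times\mathcal U\times\mathrm{Gr}$, and one of them equals $1$. Let $\mathcal D$ be the least effective divisor that clears their poles, and put $L=\mathcal O(\mathcal D)$. The minors form a holomorphic section

$$p\quad\text{of}\quad L\otimes\Lambda^m(\mathbb C^N)^*,$$

whose zero set has codimension at least two.

Where $p\ne0$, it is a decomposable form, and its kernel $K$ is an $n$-plane that varies holomorphically. On this set $L$ is the pullback of the Plücker bundle under $K$. Wherever $\kappa$ is holomorphic, $K=\ker\begin{bmatrix}\kappa&E\end{bmatrix}$.

Restricting the form $p(z,M,G)$ to $G$ gives a holomorphic section

$$\chi\quad\text{of}\quad L\otimes\mathcal O(1).$$

This is $\det(E+\kappa P)$ with denominators cleared. It is nonzero exactly where $p\neq0$ and $K\cap G=0$. For $z\in\mathbb D$ put

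$$\Sigma_z=\{(z,e,\operatorname{im}e):e\in\mathcal E_1\}.$$

We call $\kappa$ *obstructed* if $\chi$ has a zero on $\Sigma_z$ for every $z\in\mathbb D$. To show that an obstructed formula fails, we construct real loops with prescribed complex values.

**Lemma 3.1.** *Let $k\ge1$, $\gamma\ge1$ and $\eta>0$. There are distinct points $z_1,\dots,z_k$ on the segment $i(0,1)$ with the following property. For any $e_1,\dots,e_k\in\mathcal E_\gamma$, some real rational idempotent $\Pi$ over $\mathcal A$ satisfies*

$$\Pi(0)=e_*,\qquad \Pi(z_j)=e_j,\qquad \|\Pi\|<\gamma+\eta .$$

**Proof.** Write $f^\#(z)=\overline{f(\bar z)}$. Given $\theta>0$, we first find points $z_j$ and polynomials $f_j$ such that:

(a) $f_j(z_j)=1$, and $f_j$ vanishes at $0$, at the other $z_l$ and at every $\bar z_l$.

(b) At each point of $\overline{\mathbb D}$, the vector $(f_1,\dots,f_k,f_1^\#,\dots,f_k^\#)$ is at distance less than $\theta$ from a vector with one coordinate in $[0,1]$ and all others zero.

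Take continuous functions $i[-1,1]\to[0,1]$ with disjoint supports in $i(0,1)$, the $j$th equal to $1$ at a point $w_j$. Approximate them by polynomials $q_j$ with the same values at $0$ and all $\pm w_l$. The $q_j$ then satisfy (b) on the segment, and hence on a thin open rectangle containing it and symmetric about both axes.

The Riemann map $\psi$ onto this rectangle, with $\psi(0)=0$ and $\psi'(0)>0$, is odd and has real coefficients. For $s<1$ near $1$, a long Taylor polynomial $\phi$ of $\psi(sz)$ maps $\overline{\mathbb D}$ into the rectangle. By the intermediate value theorem, it takes each value $w_j$ at some $z_j\in i(0,1)$. Put $f_j=q_j\circ\phi$.

Now define

$$\Phi(S,X)=W(S)\begin{bmatrix}O&O\\X&E\end{bmatrix}W(S)^{-1},\qquad W(S)=(E+S)^2(E-S)^{-2}.$$

Every unitary matrix is $W(S)$ for some $S=-S^*$ with $\|S\|\le1$. So $\Phi$ maps the set

$$\mathcal K=\{(S,X):S=-S^*,\ \|S\|\le1,\ \|X\|^2\le\gamma^2-1\}$$

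onto $\mathcal E_\gamma$. This set is compact, convex and invariant under conjugation, and it contains zero. On a neighbourhood of it, $\Phi$ is regular and has norm less than $\gamma+\eta$.

Choose $\xi_j\in\mathcal K$ with $\Phi(\xi_j)=e_j$, and put $\Pi=\Phi\bigl(\sum_j(f_j\xi_j+f_j^\#\bar\xi_j)\bigr)$. The argument is a real polynomial. By (b), it stays in that neighbourhood once $\theta$ is small, independently of the $\xi_j$. The required values follow from (a). ∎

**Note 3.1.** For $\gamma>1$, any point of $\mathcal U(\gamma,\varepsilon)$ can be written as $e+D$ with $\|e\|<\gamma$ and $\|D\|<\varepsilon$. The construction above, with the error $\Theta(f_1D+f_1^\#\bar D)$, realizes it as a value of $\mu(\hat H)$ within the bounds of Definition 2.2. So $\mathcal U(\gamma,\varepsilon)$ is exactly the set of matrices that a robust formula may receive.

**Proposition 3.1.** *Let $\kappa_1,\dots,\kappa_k$ be obstructed formulas on $\mathcal U(\gamma,\varepsilon)$, and let $\eta>0$. Then all of them fail at one datum with $\|\Pi(P,C)\|<1+\eta$ and $\|\Delta\|<\eta$. If no $\kappa_j$ involves $P$, then $\Delta$ can be taken arbitrarily small with $P$ and $C$ fixed.*

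**Proof.** By (1), we may decrease $\eta$ so that every datum with these bounds has its curve in the domain of the formulas. Take points $z_0,\dots,z_k$ from Lemma 3.1, applied to $\mathcal E_1$. For $j\ge1$ choose a zero $x_j=(z_j,e_j,\operatorname{im}e_j)\in\Sigma_{z_j}$ of $\chi_j$. Define $x_0$ in the same way from $e_0=e_*$. Let $\Pi$ interpolate the $e_j$ as in the lemma.

For $j\ge1$, the zero set of $\chi_j$ has codimension at most one at $x_j$, whereas that of $p_j$ has codimension at least two. So arbitrarily near $x_j$ there is a point $x_j'=(z_j',M_j,G_j)$ with

$$\chi_j(x_j')=0,\qquad p_j(x_j')\ne0. \tag{4}$$

Arbitrarily near $x_0$, choose $x_0'=(z_0',M_0,G_0)$ at which all the formulas are holomorphic.

For $0\le j\le k$ choose $g_j$ near $E$ with $g_j\operatorname{im}\Pi(z_j')=G_j$. Lagrange interpolation at $0$, the $z_j'$ and their conjugates gives real polynomial matrices $g$ and $D$ with

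$$g(0)=E,\quad g(z_j')=g_j,\quad D(0)=O,\quad D(z_j')=M_j-g_j\Pi(z_j')g_j^{-1}.$$

As the $x_j'$ approach the $x_j$, the nodes stay apart, so $g\to E$ and $D\to O$ uniformly on $\overline{\mathbb D}$. By Lemma 2.1, $g\Pi g^{-1}=\Pi(P,C)$ with $P$ and $C$ strictly causal. The datum $(P,C,\Theta D)$ eventually satisfies the required bounds, and its curve passes through every $x_j'$. Because of $x_0'$, every formula is defined at it.

Suppose that the output $\hat C_j$ gave a matrix $\Pi(P,\hat C_j)$ holomorphic at $z_j'$. By continuity, the range and kernel of this idempotent at $z_j'$ would be $G_j$ and $K_j(x_j')$. These spaces intersect nontrivially by (4), a contradiction.

If no formula involves $P$, then $p_j$ depends only on $(z,M)$. We can then choose all the $x_j'$ on the submanifold $G=\operatorname{im}\Pi(z)$ and take $g=E$. ∎

## 4 Robust Formulas for Stabilizing Controllers

We first determine the least degree of a robust algebraic formula. We then drop algebraicity and determine the largest tolerance.

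### 4.1 The case of algebraic formulas

**Theorem 4.1.** *Let $\gamma>1$.*

*(i) An algebraic formula that is $(\gamma,\varepsilon)$-robust for some $\varepsilon>0$ has degree at least $mn+1$.*

*(ii) For all sufficiently small $\varepsilon>0$ there is a $(\gamma,\varepsilon)$-robust formula of degree $mn+1$. It is defined at every datum within these bounds. Its output is a causal stabilizing controller, which equals $C$ when $\Delta=O$.*

**Proof.** We first prove (i). Let $\kappa$ be robust of degree $d$. By Proposition 3.1 it is not obstructed, so $\chi$ has no zero on some $\Sigma_z$. Put $B=\mathbb C^{1+N^2}\times\mathrm{Gr}$, and let $B_0\subset B$ be an open neighbourhood of $\Sigma_z$ on which $\chi\ne0$. On $B_0$ the map $K$ is holomorphic and

$$c_1(L)+h=0. \tag{5}$$

Take a normal closure of the field generated by the entries of $\kappa$ over $\mathbb C(B)$. Over it, $\kappa$ has $d$ conjugates $\kappa^{(1)},\dots,\kappa^{(d)}$. By resolution of singularities and of indeterminacy, this normal closure is the function field of a smooth variety $W$ with the following properties:

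* there is a projective, generically finite morphism $\pi:W\to B$;
* each $K^{(i)}=\ker\begin{bmatrix}\kappa^{(i)}&E\end{bmatrix}$ is a morphism from $W$ to the Grassmannian of $n$-planes.

Let $c^{(i)}$ be the pullback of the Plücker class under $K^{(i)}$, and put

$$y=\prod_{i=1}^d\bigl(c^{(i)}+\pi^*h\bigr)\in H^{2d}(W).$$

On each connected component of $\pi^{-1}(B_0)$, the meromorphic matrix $\kappa\circ\pi$ satisfies the algebraic relations of $\kappa$ over $\mathbb C(B)$. It therefore equals one of the $\kappa^{(i)}$. By (5), the corresponding factor of $y$ vanishes on that component. Hence $y$ restricts to zero on $\pi^{-1}(B_0)$.

The Gysin map commutes with restriction to open sets, so $\pi_*y$ restricts to zero on $B_0$, and hence on $\Sigma_z$. The inclusion $\Sigma_z\subset B$ is a homotopy equivalence. Thus $\pi_*y=0$.

Suppose that $d\le mn$. For general $v\in\mathbb C^{1+N^2}$, the fibre $W_v=\pi^{-1}(\{v\}\times\mathrm{Gr})$ is smooth and projective of dimension $mn$. The classes $c^{(i)}$ and $\pi^*h$ come from globally generated line bundles, so all their intersection numbers on $W_v$ are nonnegative. Therefore

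$$0=\int_{\{v\}\times\mathrm{Gr}}(\pi_*y)\,h^{mn-d}=\int_{W_v}y\,\pi^*h^{mn-d}\ \ge\ \int_{W_v}\pi^*h^{mn}>0 .$$

This contradiction proves (i).

Next we prove (ii). The idea is to replace $m$-planes in $\mathbb C^N$ by lines in $\mathbb C^{mn+1}$.

Give an index set $I=\{i_1<\dots<i_m\}\subset\{1,\dots,N\}$ the weight $\sum_a(i_a-a)$, which lies between $0$ and $mn$. Let $F:\Lambda^m\mathbb C^N\to\mathbb C^{mn+1}$ add up the Plücker coordinates of each weight. It is classical that $F\Lambda^mG\ne0$ for every $G\in\mathrm{Gr}$ (cf. [17]). Indeed, in an echelon basis of $G$, the pivot minor is the only nonzero minor of its weight.

Consequently the entries of the matrix $F\Lambda^me$ have no common zero on the algebraic set $\mathcal E$. By the Nullstellensatz there is a polynomial matrix $Y(M)$, which we may take real, such that

$$Z(M)=F\,(\Lambda^mM)\,Y(M)$$

is square of size $mn+1$ and has trace $1$ on $\mathcal E$. For $e\in\mathcal E$, the matrix $Z(e)$ has rank one and trace one. So it is an idempotent, with range $F\Lambda^m(\operatorname{im}e)$.

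Put $\gamma'=\max_{e\in\mathcal E_\gamma}\|Z(e)\|$. By compactness, for small $\varepsilon$ we have $\|Z(M)-Z(e)\|<\rho(\gamma')$ whenever $e\in\mathcal E_\gamma$ and $\|M-e\|<\varepsilon$. We apply Lemma 2.2 in size $mn+1$ and rank one. It shows that $r(Z(M))$ is a holomorphic rank-one idempotent on $\mathcal U(\gamma,\varepsilon)$ which does not annihilate the range of $Z(e)$.

Let $\ell$ be a nonzero row of $r(Z(M))$, and write $\ell F=(\omega_I)_I$. For $G\in\mathrm{Gr}$ let $T$ be a basis matrix of $G$. Let $S_I$ be the $m\times N$ matrix selecting the rows in $I$. Define

$$\Pi_0=\frac{T\sum_I\omega_I\operatorname{adj}(S_IT)\,S_I}{\sum_I\omega_I\det(S_IT)},\qquad \Pi_1=\Pi_0+\Pi_0M(E-\Pi_0),\qquad \kappa=(\Pi_1)_{22}^{-1}(\Pi_1)_{21}. \tag{6}$$

The first expression is a form of the partition-of-unity construction of [3, 4]. The second is Mori's parameterization (3).

The matrix $\Pi_0$ is independent of the choices of $T$ and $\ell$. Its denominator is $\ell F\Lambda^mT$, which is nonzero when $G=\operatorname{im}e$ with $e$ as above. At such points $(M,G)$, the matrix $\Pi_0$ is holomorphic and satisfies $\Pi_0T=T$. So $\Pi_0$ and $\Pi_1$ are idempotents with range $G$.

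Along the curve of a datum within the given bounds, $\Pi_1$ is therefore an idempotent over $\mathcal A$ with the same range as $\Pi(P,C)$. At $z=0$ this range is $0\oplus\mathbb C^m$, so $(\Pi_1)_{22}(0)=E$. By Lemma 2.1, $\kappa$ is defined at the datum and its output is a causal stabilizing controller of $P$. If $\Delta=O$, then $M=\Pi(P,C)$ has the same range as $\Pi_0$. In that case $\Pi_0M(E-\Pi_0)=M-\Pi_0$, so $\Pi_1=M$ and the output is $C$.

Finally, $r(Z)$ equals $\operatorname{adj}(\lambda E-Z)$ divided by its trace, where $\lambda$ is the eigenvalue of $Z(M)$ with real part greater than $1/2$. Taking $T=\begin{bmatrix}P\\E\end{bmatrix}$ shows that $\kappa$ is rational in $M$, $P$ and $\lambda$. Its degree is thus at most $mn+1$, and (i) gives equality. ∎

### 4.2 The General Case

The following formula does not use the plant. It also requires no coprime factorization, so we state it over Banach algebras.

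**Theorem 4.2.** *Let $\mathcal A$ be a commutative unital real Banach algebra, with $\mathcal Z$ as in §2.1. Let $C$ stabilize a strictly causal plant $P$, with $\|\Pi(P,C)\|\le\gamma$. Let $\hat H=H(P,C)+\Delta$, where $\Delta$ is over $\mathcal A$ and $\|\Delta\|<\rho(\gamma)$. Then $\hat\Pi=r(\mu(\hat H))$ is a matrix over $\mathcal A$, and*

$$\hat C=\hat\Pi_{22}^{-1}\hat\Pi_{21} \tag{7}$$

*is a causal stabilizing controller of $P$. It equals $C$ when $\Delta=O$, and*

$$\|H(P,\hat C)-H(P,C)\|\le8\gamma^2\|\Delta\|.$$

**Proof.** Write $\Pi=\Pi(P,C)$. Its trace is $m$, so Lemma 2.2 applies at every character. The spectrum of $\mu(\hat H)$ therefore misses the line $\operatorname{Re}\lambda=1/2$. The Riesz integral over a contour symmetric about the real axis gives an idempotent $\hat\Pi$ over $\mathcal A$, and it commutes with characters. If $\Delta=O$, then $\hat\Pi=\Pi$.

As in [10], put $R=\hat\Pi\Pi+(E-\hat\Pi)(E-\Pi)$. By Lemma 2.2(ii), $R$ is invertible at every character, and hence over $\mathcal A$. Since $R\Pi=\hat\Pi R$, the minors of size $m+1$ of $\hat\Pi$ vanish.

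The plant is strictly causal and $\mathcal Z$ is prime, so (2) shows that the first $n$ rows of $\Pi$ lie in $\mathcal Z$. Choose a character $\varphi$ vanishing on $\mathcal Z$. Then $G=\operatorname{im}\varphi(\Pi)$ equals $0\oplus\mathbb C^m$. If $x\in G$ and $\varphi(\hat\Pi)x\in G^\perp$, Lemma 2.2(ii) gives first $\varphi(\hat\Pi)x=0$ and then $x=0$. So $\varphi(\hat\Pi_{22})$ is invertible and $\det\hat\Pi_{22}\notin\mathcal Z$. Thus $\hat C$ exists and is causal.

Put $\Pi'=\Pi R^{-1}=R^{-1}\hat\Pi$. Then $\Pi'=\Pi\Pi'\hat\Pi$ and $\Pi'\Pi=\Pi$. By (2) and Lemma 2.1, the first identity gives

$$\Pi'=\begin{bmatrix}P\\E\end{bmatrix}X\begin{bmatrix}\hat C&E\end{bmatrix}$$

for some $X$ over $\mathcal F$. The second gives $X(E+\hat CP)=E$. Hence $\Pi(P,\hat C)=\Pi'$, which is over $\mathcal A$. The estimate is Lemma 2.2(iii). ∎

The Riesz projection can branch once the error exceeds $\rho(\gamma)$. We now show that no other formula avoids this limit.

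For a matrix $Y$ of size $2$, put $\iota(Y)=\operatorname{diag}\bigl(O_{n-1},\tfrac12(E+Y),E_{m-1}\bigr)$. For a line $l\in\mathbb P^1$, let $J_l$ be the Hermitian involution of $\mathbb C^2$ with $(+1)$-eigenspace $l$. Then $e_l=\iota(J_l)$ lies in $\mathcal E_1$. The map $l\mapsto\operatorname{im}e_l$ is a projective line in $\mathrm{Gr}$, on which $\mathcal O(1)$ has degree one.

**Lemma 4.1.** *Let $\gamma\ge1$, $\varepsilon>\rho(\gamma)$ and $V=\mathbb D\times\mathcal U(\gamma,\varepsilon)$. For each $z\in\mathbb D$, the map $\mathbb P^1\to V$, $l\mapsto(z,e_l)$, is null-homotopic in $\tilde V$.*

**Proof.** For $0\le t\le1$, $u\in U(2)$ and $|\zeta|\le1$, define analytic discs by

$$A_{t,u}(\zeta)=\bigl(z,\ \iota(uY_t(\zeta)u^*)\bigr),\qquad Y_t(\zeta)=\begin{bmatrix}t&(\sigma-t^2/\sigma)\zeta\\0&-t\end{bmatrix}.$$

For $t=1$ the whole disc lies in $\{z\}\times\mathcal E_\gamma$, by (1) and the identity $\sigma-1/\sigma=2\sqrt{\gamma^2-1}$.

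For $|\zeta|=1$, the matrix $Y_t(\zeta)$ has the same eigenvalues and Frobenius norm as

$$X_t=\begin{bmatrix}0&\sigma\\t^2/\sigma&0\end{bmatrix}.$$

By Schur triangularization the two are unitarily similar. Moreover $\iota(X_1)\in\mathcal E_\gamma$, and

$$\|\iota(X_t)-\iota(X_1)\|=\frac{1-t^2}{2\sigma}\le\rho(\gamma)<\varepsilon .$$

So the boundary circles of all the discs lie in a compact subset of $V$. Let $\delta_0>0$ be its Euclidean distance from the complement of $V$.

We lift the family continuously to $\tilde V$, starting from the inclusion at $t=1$ and keeping the boundary circles in $V$. Suppose that this has been done for $t\ge t_0$. By Theorem 2.1(ii) and the maximum principle, $\delta\ge\delta_0$ on the lifted discs at $t_0$.

Whenever $|A_{t,u}(\zeta)-A_{t_0,u}(\zeta)|<\delta_0$, we can therefore lift $A_{t,u}(\zeta)$ inside the ball of radius $\delta_0$ about the lift of $A_{t_0,u}(\zeta)$. These lifts are continuous in all variables and holomorphic in $\zeta$. For $|\zeta|=1$ the balls lie in $V$. By uniform continuity, this extends the lift over a $t$-interval whose length does not depend on $t_0$. After finitely many steps we reach $t=0$.

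The centres of the lifted discs lift the paths $t\mapsto(z,\iota(tJ_l))$, where $l$ is spanned by the first column of $u$. By uniqueness of path lifting they depend only on $t$ and $l$, so they define a homotopy of the given map. At $t=0$ they all lie over the single point $(z,\iota(O))$. The fibre over that point is discrete and $\mathbb P^1$ is connected, so the homotopy ends at a constant map. ∎

**Theorem 4.3.** *Let $\gamma\ge1$ and $\varepsilon>\rho(\gamma)$, and let $\kappa_1,\dots,\kappa_k$ be any formulas on $\mathcal U(\gamma,\varepsilon)$. For every $\eta>0$, all of them fail at one datum with*

$$\|\Pi(P,C)\|<1+\eta,\qquad\|\Delta\|<\eta .$$

*If no $\kappa_j$ involves $P$, then $\Delta$ can be taken arbitrarily small with $P$ and $C$ fixed.*

**Proof.** By Proposition 3.1, it suffices to show that every formula $\kappa$ on $\mathcal U(\gamma,\varepsilon)$ is obstructed. By Theorem 2.1(i), its coefficients extend to $\tilde V$. The construction of $\mathcal D$, $L$ and $\chi$ is local, so these extend to $\tilde V\times\mathrm{Gr}$.

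Choose $v\in\tilde V$ such that $\{v\}\times\mathrm{Gr}$ is not contained in the support of $\mathcal D$. The restriction of $L$ to it has a nonzero section, so it is $\mathcal O(a)$ with $a\ge0$.

Fix $z\in\mathbb D$. By Lemma 4.1 and the connectedness of $\tilde V$, the map

$$\mathbb P^1\to\Sigma_z,\qquad l\mapsto(z,e_l,\operatorname{im}e_l)$$

is homotopic in $\tilde V\times\mathrm{Gr}$ to $l\mapsto(v,\operatorname{im}e_l)$. The pullback of $L\otimes\mathcal O(1)$ therefore has degree $a+1>0$. Every continuous section of it has a zero, so $\chi$ has a zero on $\Sigma_z$. ∎

Thus a formula that merely exists beyond the threshold already fails for arbitrarily small errors, on loops whose stability margin is arbitrarily close to its maximum value $1$.

By Lemma 2.2, (7) is a formula on $\mathcal U(\gamma,\rho(\gamma))$. Theorems 4.2 and 4.3 now give the exact tolerance.

**Corollary 4.1.** *Let $m,n\ge1$, $\gamma>1$ and $\varepsilon>0$. A $(\gamma,\varepsilon)$-robust formula exists if and only if*

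$$\varepsilon\le\frac{\gamma-\sqrt{\gamma^2-1}}{2}.$$

*The bound is attained by (7), which uses neither $z$ nor $P$.*

## 5 Examples of Formulas

Consider a fixed finite block diagram built from copies of the entries of $\hat H$ and $P$ and from fixed filters meromorphic on $\mathbb D$. If it is well posed for generic values of these entries, its transfer matrix is a formula on every $\mathcal U(\gamma,\varepsilon)$. By Theorem 4.3 it is not robust. Choosing among finitely many such diagrams after seeing the data does not help.

For a concrete failure, take $P=z/(1-2z)$ and $C=2$, and add a small real constant $\theta\ne0$ to $H_{22}$. The formula $\hat H_{22}^{-1}\hat H_{21}$ gives

$$\hat C=\frac{2(1-2z)}{1-2z+\theta},\qquad \frac{P}{1+\hat CP}=\frac{z(1-2z+\theta)}{(1+\theta)(1-2z)},$$

and the loop has a pole at $z=1/2$.

For $m=n=1$, formula (7) becomes

$$\hat C=\frac{2\hat H_{21}}{\tau+\sqrt{\tau^2-4\hat H_{12}\hat H_{21}}},\qquad \tau=\hat H_{11}+\hat H_{22}-1,$$

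where the square root has positive real part. On exact data the root equals $1$. This formula has both the least degree and the largest tolerance. For the loop above, $\|\Pi(P,C)\|=\sqrt{50}$, so it survives every stable error of norm less than $(\sqrt{50}-7)/2\approx0.0355$.

## 6 Concluding Remarks and Further Works

Within the class of Definition 2.1, making the last step of Mori's parameterization robust requires algebraic degree $mn+1$, and the best possible tolerance is $\rho(\gamma)$.

In general we attain the two optima by different formulas. Formula (7) is rational in $M$ and in the coefficients of a degree-$m$ factor of the characteristic polynomial of $M$. Its degree is therefore at most $\binom{m+n}{m}$, so it attains both optima when $m=1$ or $n=1$. For $m,n\ge2$, we do not know whether degree $mn+1$ is possible without using the plant, or whether it is compatible with the largest tolerance.

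## References

[1] K. Mori, A parameterization of stabilizing controllers over commutative rings, arXiv preprint, August 1999.

[2] M. Vidyasagar, H. Schneider and B. A. Francis, Algebraic and topological aspects of feedback stabilization, *IEEE Trans. Automat. Control* 27 (1982).

[3] V. R. Sule, Feedback stabilization over commutative rings: the matrix case, *SIAM J. Control Optim.* 32 (1994).

[4] K. Mori and K. Abe, Feedback stabilization over commutative rings: further study of the coordinate-free approach, *SIAM J. Control Optim.* 39 (2001).

[5] A. Quadrat, On a generalization of the Youla–Kučera parametrization. Part II: the lattice approach to MIMO systems, *Math. Control Signals Systems* 18 (2006).

[6] L. Furieri, Y. Zheng, A. Papachristodoulou and M. Kamgarpour, An input–output parametrization of stabilizing controllers: amidst Youla and system level synthesis, *IEEE Control Systems Letters* 3 (2019).

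[7] Y. Zheng, L. Furieri, M. Kamgarpour and N. Li, System-level, input–output and new parameterizations of stabilizing controllers, and their numerical computation, *Automatica* 140 (2022); arXiv:1909.12346.

[8] M. C. de Oliveira and Y. Zheng, Convex parameterization of stabilizing controllers and its LMI-based computation via filtering, arXiv:2203.17145.

[9] C. Foias, T. T. Georgiou and M. C. Smith, Robust stability of feedback systems: a geometric approach using the gap metric, *SIAM J. Control Optim.* 31 (1993).

[10] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[11] G. Corach, H. Porta and L. Recht, The geometry of spaces of projections in C\*-algebras, *Adv. Math.* 101 (1993).

[12] A. Ostrowski and H. Schneider, Some theorems on the inertia of general matrices, *J. Math. Anal. Appl.* 4 (1962).

[13] J. W. Demmel, Computing stable eigendecompositions of matrices, *Linear Algebra Appl.* 79 (1986).

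[14] I. Berstein and A. L. Edmonds, The degree and branch set of a branched covering, *Invent. Math.* 45 (1978).

[15] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[16] J. Kajiwara and E. Sakai, Generalization of Levi–Oka's theorem concerning meromorphic functions, *Nagoya Math. J.* 29 (1967).

[17] C. De Concini, D. Eisenbud and C. Procesi, *Hodge Algebras*, Astérisque 91, 1982.
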